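# Price Discovery by Design: One Derivative in Kyle's Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a stock price reveals when a monopolist insider can also trade a derivative. The setting is Kyle's one-period auction with independent Gaussian noise trades. The stock's value has any distribution with a bounded density and an exponential moment, such as the normal. Given finitely many strikes, we construct one derivative for which an equilibrium exists, possibly in mixed strategies. In every equilibrium, the stock price is within any prescribed mean-square error of the expected value conditional on which strikes finish in the money. The share of variance revealed can therefore be placed arbitrarily close to any number between zero and one. The derivative combines a forward, calls and two rare large payoffs, and its size grows with the required accuracy.

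## 1 Introduction

An insider with a monopoly on information has every reason to ration it. In the auction of Kyle (1985), he lets the price absorb exactly half of the variance of his information. The same half appears in the linear equilibrium with many jointly normal assets, whatever their covariances (Caballé and Krishnan, 1994). This suggests that the menu of securities has little effect on how much is revealed.

Keller and Tseng (2023) bring the question to derivatives, whose payoffs are nonlinear. They argue that derivatives make prices more informative. They also argue that, once markets are complete, informativeness does not depend on payoffs or noise intensities. Behind both claims lies a basic question: what range of price discovery can derivatives produce?

We show that the range is the whole unit interval, and that one derivative spans it. We keep Kyle's auction, with one risk-neutral insider, Gaussian noise and unrestricted orders. The stock's value $V$ has a bounded density and an exponential moment. Choose any finite set of strikes. Theorem 5.2 constructs a claim on $V$ such that, in every equilibrium, the stock price is close to the mean of $V$ on the realized strike interval.

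With many strikes, a monopolist gives up almost all of his information in a single round of trade. With no strikes, the stock price barely moves, although he knows $V$ and is free to trade. Intermediate choices give every intermediate share. The designer only lists the claim. She need not know $V$ or select an equilibrium.

The mechanism has two parts. Rare large payoffs make the derivative illiquid and usually overpriced, so the insider almost always holds a small, predictable short position. He then benefits when the market values the embedded calls highly, and this leads him to disclose the strike interval. He can also adjust the position to exploit mispricing, and this leads him to disclose nothing else.

The main difficulty is that beliefs after unusual orders are endogenous. They could in principle punish disclosure and sustain other outcomes. We show that the insider's behavior in the rare states prevents this.

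**Related Literature.** Back (1993), Biais and Hillion (1994), and Easley, O'Hara and Srinivas (1998) add given options to models of informed trading. Biais and Hillion already find that the effect on efficiency can have either sign. We treat the derivative as a choice and determine the attainable shares. To our knowledge, no earlier result obtains nearly full revelation from a monopolist in one Kyle auction by listing a security. The familiar routes are repeated trading (Kyle, 1985) and competition (Holden and Subrahmanyam, 1992).

For a normal value and no derivative, Monteiro and Tourky (2026) prove that Kyle's equilibrium is the only one in pure strategies. We use their device of resampling the value from the posterior, and a version of their identity between insider profit and noise losses. Kühn and Lorenz (2023) prove mixed-strategy existence for one asset with compactly supported value and noise. Our existence proof must also control unbounded orders in two markets.

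The two incentives have antecedents. Kumar and Seppi (1992) show that a derivative position gives a trader a stake in prices. The link between convex rewards and truthful reports is due to Savage (1971), and our disclosure argument resembles the unraveling of Grossman (1981) and Milgrom (1981). Ye (2011) shows that a second venue, priced off the first, can make a Kyle insider reveal less. Ostrovsky (2012) and Chen, Ruberry and Vaughan (2012) study which securities aggregate information under repeated trading.

Section 2 gives the intuition and Section 3 the model. Section 4 establishes existence and reduces the market to a simpler game. Section 5 contains the main result, Section 6 discusses its implications, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Basic Intuition

This section is informal. Let $g$ be increasing, convex and piecewise linear, with kinks at the strikes. Suppose for now that only the stock trades. After an order $x$, the insider expects a stock price $\bar p(x)$ and a market estimate $\bar\gamma(x)$ of $g(V)$.

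**A Stake in Beliefs.** Pay the insider a bonus $a\bar\gamma(x)$, with $a$ large. A type $v$ can choose the order at which $\bar p(x)=v$. He then breaks even on the stock, and by Jensen's inequality his bonus is at least $ag(v)$.

The average bonus is $a\mathbb Eg(V)$, and average trading profit is bounded independently of $a$. His equilibrium payoff is therefore close to $ag(v)$. By the envelope theorem, his order is close to $ag'(v)$. Orders jump by about $a$ at each strike, so the market learns the interval.

**A Reward for Mispricing.** Add a second bonus $\Theta\,(g(v)-\bar\gamma(x))^2$, with $1\ll\Theta\ll a$. By aiming the price at the mean of his interval, the insider collects $\Theta$ times the variance of $g(V)$ on that interval. He can do as well in equilibrium only if that variance stays unresolved.

**Creating Both Incentives.** Take a claim that normally pays a multiple of $g(V)$. Let it pay a very large positive amount on one rare event, and a negative amount half as large on an equally rare event. Fear of these events makes its price rise steeply with order flow. Their asymmetry makes it overpriced in all other states.

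The insider therefore usually sells a small amount. His sale proceeds are the first bonus. The gain from adjusting the amount is the second.

## 3 Model

A risk-neutral insider observes the stock's value $V$.

**Assumption 1.** $V$ has a bounded density, and $\mathbb Ee^{c|V|}<\infty$ for some $c>0$.

A derivative pays $D$, a function of $V$. Write $\mathbf V=(V,D)$. The insider orders $\mathbf X=(X,T)\in\mathbb R^2$ and may randomize, so a strategy is a joint law of $(\mathbf V,\mathbf X)$.

Noise orders $\mathbf Z=(Z_1,Z_2)$ are independent standard normals, independent of $(\mathbf V,\mathbf X)$. Unit variances are a choice of units. The market maker observes $\mathbf Y=(Y,S)=\mathbf X+\mathbf Z$ and sets

$$
\mathbf P(y,s)=(P,Q)(y,s)=\frac{\mathbb E[\mathbf V\varphi(y-X)\varphi(s-T)]}{\mathbb E[\varphi(y-X)\varphi(s-T)]}.
$$

Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. A bar denotes the average over noise at a given order, as in $\bar{\mathbf P}(\mathbf x)=\mathbb E\,\mathbf P(\mathbf x+\mathbf Z)$.

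**Definition 1.** An *equilibrium* is a strategy under which, almost surely, $\mathbf X$ maximizes $\langle\mathbf x,\mathbf V-\bar{\mathbf P}(\mathbf x)\rangle$ over all $\mathbf x=(x,t)\in\mathbb R^2$.

**The Derivative.** Fix strikes $k_1<\dots<k_n$, with $n\ge0$, that cut the line into intervals of positive probability. Let $J$ be the number of strikes below $V$, and put

$$
g(v)=v+\sum_{j=1}^n(v-k_j)^+ .
$$

For a large $A$ and a small probability $q$, set

$$
G=A^{2/3},\qquad A_+=2A,\qquad A_-=A,\qquad \Delta=\sqrt{2\log(1/q)},\qquad \Lambda_\pm=A_\pm\Delta/q .
$$

Choose disjoint intervals $I_+$ and $I_-$, each of probability $q$, between the lower and upper quartiles of $V$. We call them *corridors*. The derivative pays

$$
D=\begin{cases}\Lambda_+,&V\in I_+,\\ -\Lambda_-,&V\in I_-,\\ G\Delta\,g(V),&\text{otherwise.}\end{cases}\tag{1}
$$

We call the three kinds of insider type *up*, *down* and *ordinary*. Assumption 1 and the strikes are fixed from now on.

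## 4 Equilibrium

**Theorem 4.1 (Existence).** *For each $A\ge1$ and all sufficiently small $q$, the market with derivative (1) has an equilibrium.*

As $q\to0$, ordinary types trade amounts of order $1/\Delta$ in the derivative. These trades vanish in the noise but still matter for profits. Writing $\tau=\Delta T$ leads to the following game.

**Definition 2.** An equilibrium of the *reduced game* is a joint law of $(V,X,\tau)$, with $\mathbb Ee^{|\tau|}<\infty$, under which $(X,\tau)$ almost surely maximizes

$$
(x,z)\longmapsto x\big(V-\bar p(x)\big)+Gz\big(g(V)-\bar\gamma(x)\big)+R(z).\tag{2}
$$

Here $Y=X+Z_1$, $p(y)=\mathbb E[V\mid Y=y]$, $\gamma(y)=\mathbb E[g(V)\mid Y=y]$, and

$$
R(z)=z\big(\alpha_-e^{-z}-\alpha_+e^{z}\big),\qquad \alpha_\pm=A_\pm/\mathbb Ee^{\pm\tau}.
$$

**Theorem 4.2 (Reduction).** *Fix $A\ge1$ and take any sequence of equilibria with $q\to0$. Along a subsequence, the law of $(V,X,\Delta T)$ converges weakly to an equilibrium of the reduced game, and $P(y,s)\to p(y)$ locally uniformly.*

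The essential point is that the rent $R$ from the corridors does not depend on the stock order $x$. A corridor type chooses his stock order to hide among ordinary types. Wherever he is underrepresented, hiding is more profitable. In the limit, stock order flow says nothing about the corridor component of the derivative's price, even after unusual orders.

## 5 Price Discovery

In the reduced game, optimizing over $z$ produces the two bonuses of Section 2, with $a$ of order $A^{2/3}$ and $\Theta$ of order $A^{1/3}$.

**Proposition 5.1.** *As $A\to\infty$, $\mathbb E\big(p(Y)-\mathbb E[V\mid J]\big)^2\to0$, uniformly over equilibria of the reduced game.*

**Theorem 5.2 (Price Discovery by Design).** *Let $V$ satisfy Assumption 1, fix the strikes, and let $\varepsilon>0$. If $A$ is sufficiently large and then $q$ is sufficiently small, the market with derivative (1) has an equilibrium, and every equilibrium satisfies*

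$$
\mathbb E\big(P(\mathbf Y)-\mathbb E[V\mid J]\big)^2\le\varepsilon .
$$

*Proof.* Theorem 4.1 gives existence. Choose $A$ so that the error in Proposition 5.1 is at most $\varepsilon/2$. Suppose the bound fails along a sequence $q\to0$, and pass to the subsequence of Theorem 4.2. Prices are bounded in $L^4$, and $J$ is almost surely continuous in $V$. The errors therefore converge to that of a reduced equilibrium, a contradiction. ∎

Measure informativeness by the revealed share $\mathcal I=\operatorname{Var}P(\mathbf Y)/\operatorname{Var}V$.

**Corollary 5.3.** *Under Assumption 1, for every $\rho\in[0,1]$ and $\varepsilon>0$, there is a derivative for which an equilibrium exists and every equilibrium has $|\mathcal I-\rho|\le\varepsilon$.*

*Proof.* The ratio $\operatorname{Var}\mathbb E[V\mid J]/\operatorname{Var}V$ is continuous in the strikes. It is near one for a fine, wide grid, and tends to zero as that grid is shifted to infinity. Choose strikes that bring it close to $\rho$, drop redundant ones, and apply Theorem 5.2. ∎

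**Example.** Let $V$ be normal, so that $\mathcal I=1/2$ without a derivative. The claim with no strikes gives $\mathcal I\approx0$. One strike at the mean gives $\mathcal I\approx2/\pi$. A fine, wide grid gives $\mathcal I\approx1$.

**Invariance.** These markets have the same signal, prior and noise, and differ only in one payoff. No equilibrium selection can therefore make informativeness independent of payoffs.

For bounded $V$, the same outcomes arise in complete Arrow–Debreu markets with three states and equal noise intensities. Let the state probabilities be $(\frac13,\frac13,\frac13)+\eta(Ve_1+De_2)$, where $\eta$ is small and $e_1,e_2$ are orthonormal with zero coordinate sums. Each of our equilibria, with no position in the riskless bundle, is an equilibrium there.

This differs from the invariance asserted by Keller and Tseng (2023, 2026). In the notation of the first paper, the substitution $\hat d=\mathbf Ld$ turns the objective $(e_k-\bar\pi)^\top\mathbf L^2d$ into $(e_k-\bar\pi)^\top\mathbf L\hat d$. One factor $\mathbf L$ remains, so payoffs still affect incentives. Our theorem concerns a continuum of signals, whereas that paper has finitely many.

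## 6 Empirical Implications

**Where Price Discovery Appears.** In the limit of Theorem 4.2, the stock price depends only on stock order flow. A regression of that price on the two order flows would give the derivative almost no role, although the derivative determines how much the price reveals. A market's measured contribution to price discovery can thus differ sharply from the effect of opening it.

**The Cost of the Design.** By Lemmas A.1–A.3, noise traders' expected losses are $(3A+o(1))\Delta^2$, which is large. As in Kyle's model, their demand does not respond. The theorem describes what the model permits, and it is not a proposal for a contract. Any general bound that keeps $\mathcal I$ away from zero or one must restrict the claims or the noise trading in them.

## 7 Conclusion

In Kyle's one-period auction, monopoly over information places no limit on price discovery once derivatives can be chosen. Under Assumption 1, one claim approximately implements any finite interval partition of the stock's value, in every equilibrium. We have not determined the smallest noise-trader loss needed for a given accuracy, or whether partitions into sets other than intervals can be implemented.

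## A Appendix

Constants $c,C>0$ may change from line to line. They depend on the law of $V$ and the strikes, and in Sections A.1–A.3 on $A$. They never depend on $q$, the corridors or the equilibrium. We take $q$ small throughout.

### A.1 Preliminaries

Let $\pi_\pm(\mathbf y)$ be the posterior probabilities of the corridors, and write

$$
Q=\Lambda_+\pi_+-\Lambda_-\pi_-+Q_0 .
$$

The symbols $\mathbb P_\pm$ and $\mathbb E_\pm$ condition on $V\in I_\pm$.

The *replica* $(\mathbf V',\mathbf X')$ is a conditionally independent draw from the posterior given $\mathbf Y$. Put $\mathbf Z'=\mathbf Y-\mathbf X'$. The primed and unprimed triples are exchangeable, and $\mathbf X-\mathbf X'=\mathbf Z'-\mathbf Z$.

Let $f$ be the density of $\mathbf Y$. If $\mathbb P(|\mathbf X|\le N)\ge\frac12$ with $N\ge1$, then $f(\mathbf y)\ge ce^{-(N+|\mathbf y|)^2/2}$. Jensen's inequality gives $\exp(c\,\mathbb E[|V|\mid\mathbf Y=\mathbf y])\le C/f(\mathbf y)$. Hence

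$$
\mathbb E\big[|V|\,\big|\,\mathbf Y=\mathbf y\big]\le C(N+|\mathbf y|)^2.\tag{A.1}
$$

Expected prices are therefore finite and smooth. If strategies converge weakly, the posterior means of $V$ and $g(V)$ converge locally uniformly. By (A.1), so do their averages over noise. For fixed $q$, the same holds for $D$.

Let $\zeta_N(\mathbf x)$ equal $0$ for $|\mathbf x|\le N$ and $1$ for $|\mathbf x|\ge N^2$, and be linear in $\log|\mathbf x|$ in between.

**Lemma A.1.** *Consider any strategy, with one or two assets, for which $\Pi=\langle\mathbf X,\mathbf V-\bar{\mathbf P}(\mathbf X)\rangle$ has an integrable negative part. Then $\mathbb E\Pi=\mathbb E\langle\mathbf Z,\mathbf P\rangle$, and*

$$
\Big|\mathbb E\big[\zeta_N(\mathbf X)\big(\Pi-\langle\mathbf Z,\mathbf P-\mathbf V\rangle\big)\big]\Big|
\le2\,\mathbb E\Big[|\mathbf Z||\mathbf V-\mathbf P|\Big(\frac1{\log N}+1_{\{|\mathbf Z|>N/3\}}\Big)\Big].\tag{A.2}
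$$

*Proof.* Since $\mathbb E[(1-\zeta_N(\mathbf Y))\langle\mathbf Y,\mathbf V-\mathbf P\rangle]=0$,

$$
\mathbb E\big[(1-\zeta_N(\mathbf X))(\Pi-\langle\mathbf Z,\mathbf P-\mathbf V\rangle)\big]
=\mathbb E\big[(\zeta_N(\mathbf Y)-\zeta_N(\mathbf X))\langle\mathbf Y,\mathbf V-\mathbf P\rangle\big].
$$

If $|\mathbf Z|\le|\mathbf Y|/2$, then $|\mathbf Y||\zeta_N(\mathbf Y)-\zeta_N(\mathbf X)|\le2|\mathbf Z|/\log N$. Otherwise $|\mathbf Y|<2|\mathbf Z|$, and the difference vanishes unless $|\mathbf Z|>N/3$. So the display is bounded by the right side of (A.2). Letting $N\to\infty$ gives the identity, and subtracting gives (A.2). ∎

For the rest of this subsection, take an equilibrium either of the original game or of the game with orders restricted to a ball of radius at least one. Let $u(\mathbf v)\ge0$ be the supremum of expected profit for type $\mathbf v$. Any type can copy the order $\mathbf X$, so

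$$
\langle\mathbf X,\mathbf v-\mathbf V\rangle\le u(\mathbf v)-u(\mathbf V)\le u(\mathbf v).\tag{A.3}
$$

It follows that $\mathcal D:=\langle\mathbf X-\mathbf X',\mathbf V-\mathbf V'\rangle\ge0$. Differentiating Bayes' formula gives $\operatorname{div}\mathbf P=\frac12\mathbb E[\mathcal D\mid\mathbf Y]\ge0$.

**Lemma A.2.** *We have $\mathbb Eu(\mathbf V)\le3A\Delta^2+C\Delta$ and $\mathbb E[|\mathbf Z|(|\mathbf V|+|\mathbf P|)]\le C\Delta^2$. For every $N$,*

$$
\mathbb P(\text{ordinary},\ |\mathbf X|>N)\le C\Delta N^{-1/3}.
$$

*Proof.* Since $\mathbb E\pi_\pm=q$, we have $\mathbb E[|Z_i|\pi_\pm]\le q\Delta+\mathbb E(|Z_i|-\Delta)^+\le q(\Delta+1)$. Also $\mathbb E|\mathbf V|$, $\|P\|_2$ and $\|Q_0\|_2$ are at most $C\Delta$. With Lemma A.1, this gives the first two bounds.

Let $\epsilon<1/8$, and let $V$ be ordinary with quantile in $[2\epsilon,1-2\epsilon]$. By Markov's inequality, the lower and upper $\epsilon$-tails contain types $v_1,v_2$ with $u\le C\Delta^2/\epsilon$. They are ordinary and lie at least $c\epsilon$ from $V$. Let $s_i$ be the slope of the chord of $g$ from $V$ to $v_i$. With $\eta=C\Delta^2\epsilon^{-2}$, (A.3) gives

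$$
X+G\Delta Ts_1\ge-\eta,\qquad X+G\Delta Ts_2\le\eta .
$$

We call this comparison with a lower and a higher type *bracketing*. Here it yields $|X|\le\eta+C\Delta|T|$.

Moreover, $|g(V)-Vs_2|\le C$ if $V\ge0$, and $|g(V)-Vs_1|\le C$ if $V\le0$. Hence $\langle\mathbf X,\mathbf V\rangle\le\eta|V|+C\Delta|T|$. Each corridor contains a type with $u\le C\Delta^2/q$, so (A.3) also gives

$$
\Lambda_-|T|\le C\Delta^2/q+C|X|+\langle\mathbf X,\mathbf V\rangle .
$$

As $|V|\le C/\epsilon$, these inequalities imply $|\mathbf X|\le C\Delta^3\epsilon^{-3}$. ∎

By this lemma and (A.1), for $N\ge\Delta$ and every permitted order with $|\mathbf x|\le2N$,

$$
|\bar P|,\ |\nabla\bar P|,\ |\bar Q_0|,\ |\nabla\bar Q_0|\le N^C,\qquad \partial_t\bar Q\ge-N^C,\qquad t\bar Q\ge-N^C.\tag{A.4}
$$

The middle bound uses $\operatorname{div}\bar{\mathbf P}\ge0$. The last holds because some ordinary type with $|v|\le C$ has $u\le C\Delta^2$.

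### A.2 Proof of Theorem 4.1

Restrict orders to the ball of radius $m\ge1$. Strategies then form a convex, weakly compact set, on which expected prices depend continuously. The best-reply correspondence has nonempty convex values and a closed graph. It has a fixed point by Glicksberg (1952).

It suffices to show that these equilibria are tight as $m\to\infty$, with $q$ fixed. A weak limit is then optimal against every order.

Corridor types earn at least $\Lambda_-/20$. Indeed, (A.4) gives $\bar Q(0,-\frac1{10})\le\Delta^C$ and $\bar Q(0,\frac1{10})\ge-\Delta^C$, while $|\partial_t\bar Q|\le\Lambda_++\Delta^C$ between these points. So the orders $(0,\pm\frac1{10})$ earn that much.

Ordinary orders are tight by Lemma A.2. Bracketing within a corridor, where $D$ is constant, shows that $X$ is tight there. Applying (A.3) to an ordinary type then shows that $\pm T$ is bounded below in probability on $I_\pm$.

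Let $o(1)$ refer to $N\to\infty$, uniformly in $m$. Since $\mathbf X-\mathbf X'$ is tight, outside an event of probability $o(1)$ the inequality $|\mathbf X|>N$ forces $V$ and $V'$ into the same corridor. There $|\mathbf V-\mathbf V'|\le C$. Replacing $\mathbf P$ by $\mathbf V'$ on the left side of (A.2) gives

$$
\tfrac1{20}\Lambda_-\,\mathbb E\zeta_N(\mathbf X)\le C\,\mathbb E\zeta_N(\mathbf X)+o(1).
$$

For small $q$ we have $\Lambda_-/20>C$. Hence $\mathbb E\zeta_N(\mathbf X)=o(1)$, which is tightness. ∎

### A.3 Proof of Theorem 4.2

Put $K=\Delta^\Delta$. A quantity is *negligible* if it is $O(K^{-m})$ for every $m$. Examples are $q^c$ and $e^{-c\Delta\log^2\Delta}$. An event or random variable is negligible if its probability or $L^1$ norm is. We write $\mathsf n$ for negligible terms. Define

$$
\mathcal N=\{\text{ordinary},\ |V|\le\Delta^3,\ |\mathbf X|\le K^2\},\qquad
U_\pm=\max_{|\mathbf x|\le K^3}t\big(\pm1-\bar Q(\mathbf x)/\Lambda_\pm\big).
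$$

By (A.4), every type in $I_\pm$ has

$$
u\ge\Lambda_\pm U_\pm-K^C.\tag{A.5}
$$

#### Step 1. Rough location of orders

**Lemma A.3.** *We have $U_\pm=\Delta+O(\sqrt{\log\Delta})$, and $|T|\le C\log\Delta$ on $\mathcal N$. Also $\mathbb P_\pm(|\mathbf X|>K)\to0$.*

*Proof.* For $\Delta\le N\le K^2$, call $\mathbf x=(x,t)$ *$N$-quiet* if $|\mathbf x|\le N$ and $|\bar Q(\mathbf x)|,|\partial_t\bar Q(\mathbf x)|\le N^C$. At such a point, put $\lambda(r)=\operatorname{div}\bar{\mathbf P}(x,t+r)$.

This is a Gaussian average of a nonnegative function, so $\log\lambda(r)+r^2/2$ is convex by Hölder's inequality. We have $\lambda(0)\le N^C$ and $\lambda(\pm\Delta)\le C\Lambda_+\le C\Delta e^{\Delta^2/2}$. For $|r|\le\Delta$, interpolation gives

$$
\lambda(r)\le C\Lambda_+\exp\Big(-\tfrac12(\Delta-|r|)^2+C(\Delta-|r|)\tfrac{\log N}{\Delta}\Big).
$$

Integrating and using (A.4), we get $|\bar Q(x,t+r)|\le\Lambda_-\Delta^{-2}$ whenever

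$$
|r|\le r_N:=\Delta-C\big(\sqrt{\log\Delta}+\Delta^{-1}\log N\big).
$$

Thus an $N$-quiet point implies

$$
U_\pm\ge(1-\Delta^{-2})(r_N\pm t).\tag{A.6}
$$

To find quiet points, suppose that $|(x,t_0)|\le N$, $t_0\ge2$ and $\bar Q(x,t_0)\le N^C$. By (A.4), $|\bar Q(x,\cdot)|\le N^C$ on $[1,t_0]$. By the mean value theorem, every unit subinterval contains a quiet point. The case $t_0\le-2$ is symmetric.

Now $\mathbb E|\bar Q(\mathbf X)|\le C\Delta$ and $\mathbb E|\partial_t\bar Q(\mathbf X)|\le\mathbb E|Z_2Q|\le C\Delta^2$. With Lemma A.2, this gives a $\Delta^C$-quiet point, and hence one with $|t|\le2$. So $U_\pm\ge\Delta-C\sqrt{\log\Delta}$. Lemma A.2 and (A.5) give $A_+U_++A_-U_-\le3A\Delta+C$, which proves the upper bounds.

On $\mathcal N$, nonnegative profit implies $T\bar Q(\mathbf X)\le K^C$. If $|T|\ge2$, there is therefore a $K^2$-quiet point $(X,t)$ with $|t-T|\le1$. Then (A.6) gives $|T|\le C\log\Delta$.

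Finally, take $\zeta=\zeta_{\sqrt K}$ and $m_\pm=\mathbb E_\pm\zeta(\mathbf X)$. Lemma A.2 gives $\mathbb E\zeta(\mathbf X)\le K^{-1/7}$. Since $\zeta$ is $K^{-1/2}$-Lipschitz, exchangeability gives $\mathbb E[\zeta(\mathbf X)\pi_\pm]\le q(m_\pm+C\Delta K^{-1/2})$. With $z=\Delta-\frac1{10}\log\Delta$,

$$
\mathbb E[\zeta(\mathbf X)|Z_2|\pi_\pm]\le z\,\mathbb E[\zeta(\mathbf X)\pi_\pm]+K^{-1/7}\,\mathbb E(|Z_2|-z)^+\le q\,(zm_\pm+K^{-c}).
$$

The right side of (A.2) is at most $C\Delta/\log\Delta$, and the terms involving $P$ and $Q_0$ on its left are $o(1)$. Using (A.5),

$$
\sum_\pm A_\pm m_\pm(U_\pm-z)\le C/\log\Delta .
$$

As $U_\pm-z\ge c\log\Delta$, we conclude that $m_\pm\to0$. ∎

#### Step 2. The up type's incentives

We treat the up type and write $U=U_+$. Reversing the signs of derivative orders and flows gives the corresponding statements for the down type.

Define $b$ by $\max_t t\,\Phi(b-t)=U$, and let $t^*$ be the maximizer. The first-order condition $t^*\varphi(b-t^*)=\Phi(b-t^*)$ gives

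$$
\varphi(b-t^*)\sim1/\Delta,\qquad b-t^*\sim\sqrt{2\log\Delta},\qquad 0\le t^*-U\le C/\sqrt{\log\Delta}.
$$

Put $\sigma(t)=U/t-\Phi(b-t)$, which is nonnegative for $t>0$, and $\eta=1/\log\Delta$. We claim that

$$
\sigma(t)\ge c\eta^2\big(\varphi(b-t)+1/\Delta\big)\quad\text{if } U-\tfrac1\Delta\le t\le\Delta+\log^2\Delta\text{ and }|t-t^*|\ge\eta.\tag{A.7}
$$

To see this, write $t\sigma(t)=\int_{t^*}^t\big(r\varphi(b-r)-\Phi(b-r)\big)dr$. The ratio of the two terms in the integrand is increasing and equals one at $t^*$. Its logarithmic derivative is at least one on $[t^*-1,t^*+1]$. So where $|r-t^*|\ge\eta/2$, the terms differ by at least $c\eta$ times their sum. For $t\le b$, integrate over the stretch of length $\eta/2$ next to $t$. For $t>b$, use $t\sigma(t)\ge b\sigma(b)=U-b/2$.

By (A.5), an up order with $|\mathbf X|\le K^3$ satisfies

$$
T\Big(1-\bar\pi_++\frac{\Lambda_-}{\Lambda_+}\bar\pi_-\Big)\ge U-\mathsf n.\tag{A.8}
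$$

Since $\bar\pi_-\le1-\bar\pi_+$ and $\Lambda_\mp/\Lambda_\pm\le2$, this implies $T(1-\bar\pi_+)\ge\Delta/4$. Likewise, down orders in this ball have $T\le-\Delta/4$.

Call an outcome *stray* if it is neither up nor in $\mathcal N$. The preceding bounds and the tails of $V$ and $\mathbf Z$ give

$$
\mathbb P(\text{stray},\,|\mathbf Y|\le6K,\,S\ge0)=q\,\mathsf n,\qquad
\mathbb P_+(|\mathbf Y|\le6K,\ \text{replica stray})=\mathsf n.\tag{A.9}
$$

The second statement follows from the first because $\mathbb P_+(|\mathbf Y|\le6K,S<0)=\mathsf n$.

For any $\psi(\mathbf y)\in[0,1]$, Bayes' rule gives the test inequality

$$
q\,\mathbb E_+\big[(\bar\psi-\bar\pi_+)^+(\mathbf X)\big]\le q\,\mathbb E_+[(1-\pi_+)\psi]\le\mathbb E[\psi(\mathbf Y);\ \text{not up}].\tag{A.10}
$$

Take $\psi=1\{|\mathbf y|\le6K,\ s>\Delta+\frac12\log^2\Delta\}$. The right side is $q\,\mathsf n$ by Lemma A.3 and (A.9). An up order with $|\mathbf X|\le5K$ and $T>\Delta+\log^2\Delta$ has

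$$
\bar\psi-\bar\pi_+\ge\frac{\Delta}{4T}-\Phi\Big(-\frac{T-\Delta}2\Big)-e^{-cK^2}\ge\frac cK .
$$

Such orders therefore have negligible $\mathbb P_+$-probability.

By (A.8) and (A.9), all up orders with $|\mathbf X|\le5K$, outside a $\mathbb P_+$-negligible set, thus satisfy

$$
U-\tfrac1\Delta\le T\le\Delta+\log^2\Delta,\qquad \bar\pi_+(\mathbf X)\le1-\frac UT+\mathsf n=\Phi(T-b)-\sigma(T)+\mathsf n.\tag{A.11}
$$

Call these orders *regular*.

In the other direction, the definition of $U$ gives

$$
\bar\pi_+(x,t^*)\ge\Phi(t^*-b)-\mathsf n\qquad(|x|\le K^2).\tag{A.12}
$$

By the Neyman–Pearson lemma, $\Phi^{-1}\circ\bar\pi_+$ is 1-Lipschitz. So $\bar\pi_+(\mathbf X)\ge\Phi(T-b-1/\Delta)$ on $\mathcal N$. Define

$$
\omega(t)=\frac{\varphi(b-t)}{q\,\varphi(b-t^*)} .
$$

On $\mathcal N$, the Gaussian tail $\Phi(T-b+O(1/\Delta))$ is of order $q\,\omega(T)/\Delta^2$. Hence

$$
\omega(T)\le C\Delta^2\bar\pi_+(\mathbf X)/q\ \text{ on }\mathcal N,\qquad \mathbb E[\omega(T);\mathcal N]\le C\Delta^2.\tag{A.13}
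$$

#### Step 3. The up type imitates ordinary stock orders

Let $h$ be the density of $Y$ under $\mathbb P_+$, and let $H(y)=\mathbb E[\omega(T)\varphi(y-X);\mathcal N]$.

**Lemma A.4.** $\int_{|y|\le2K}|h-H|\to0$.

*Proof.* Let $f_+$ be the density of $\mathbf Y$ under $\mathbb P_+$. Define

$$
f_0(y,s)=\mathbb E[\varphi(y-X)\varphi(s-T);\mathcal N],\qquad \tilde f(y,s)=H(y)\varphi(s-t^*),
$$

$$
\hat\pi=\frac{qf_+}{qf_++f_0},\qquad\tilde\pi=\frac{q\tilde f}{q\tilde f+f_0},\qquad\pi^*=1\{s>b\}.
$$

Let $\chi$ be a $1/K$-Lipschitz cutoff, equal to one for $|\mathbf y|\le3K$ and zero for $|\mathbf y|\ge4K$. Put

$$
\mathcal J=\int\chi\,(f_+-\tilde f)(\hat\pi-\tilde\pi),\qquad
M=1+\Delta\,\mathbb E_+[\chi(\mathbf X)\varphi(b-T)]+\mathbb E[\chi(\mathbf X)\omega(T);\mathcal N].
$$

The integrand of $\mathcal J$ is nonnegative. By (A.13), evaluating $\chi$ at the order instead of the flow changes the integrals below by $O(\Delta^3/K)$.

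First compare $\hat\pi$ with $\pi^*$. The difference $\hat\pi-\pi_+$ lies between zero and the posterior probability of a stray outcome. Apply (A.9) and (A.11) to $f_+$, and (A.12) to $\tilde f$. This gives

$$
\int\chi\,(f_+-\tilde f)(\hat\pi-\pi^*)\le-\mathbb E_+[\chi(\mathbf X)\sigma(T);\text{regular}]+O(\Delta^3/K).
$$

Next compare $\tilde\pi$ with $\pi^*$. By construction, $q\tilde f=f_0$ at $s=b$. By Lemma A.3, $\partial_s\log(\tilde f/f_0)=\Delta+O(\log\Delta)$ everywhere. Write $s=b+z/\Delta$. For $|t-b|\le2\log^2\Delta$,

$$
\tilde\pi=\frac1{1+e^{-z}}+O\Big(e^{-|z|/2}\,\frac{\log\Delta}\Delta\Big),\qquad
\frac{\varphi(s-t)}{\varphi(b-t)}=1+O\Big(e^{|z|/4}\,\frac{\log^2\Delta}\Delta\Big).
$$

The function $(1+e^{-z})^{-1}-1\{z>0\}$ is odd. So for every $y$,

$$
\Big|\int(\tilde\pi-\pi^*)\varphi(s-t)\,ds\Big|\le C\varphi(b-t)\,\Delta^{-2}\log^2\Delta .
$$

Combining the two comparisons,

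$$
\mathcal J+\mathbb E_+[\chi(\mathbf X)\sigma(T);\text{regular}]\le CM\Delta^{-3}\log^2\Delta .
$$

By (A.7), it follows that

$$
\mathbb E_+\big[\chi(\mathbf X)\big(1+\Delta\varphi(b-T)\big);\ |T-t^*|\ge\eta\big]=o(M).\tag{A.14}
$$

On the strip $\Sigma=\{b\le s\le b+1/\Delta\}$ we have $1\le q\tilde f/f_0\le C$. The integrand of $\mathcal J$ is therefore at least $c\chi(f_+-\tilde f)^2/(f_++\tilde f)$ there. Up to $o(M)$, the quantities $\Delta^2\int_\Sigma\chi f_+$ and $\Delta^2\int_\Sigma\chi\tilde f$ are the second and third summands of $M$. By Cauchy–Schwarz,

$$
\Delta^2\int_\Sigma\chi\,|f_+-\tilde f|\le(CM\Delta^2\mathcal J)^{1/2}=o(M).\tag{A.15}
$$

If $|t-t^*|<\eta$, then $\Delta\varphi(s-t)\to1$ uniformly on $\Sigma$. So (A.14) and (A.15) give $M\le3+o(M)$, and $M$ is bounded. Integrate $\Delta^2f_+$ and $\Delta^2\tilde f$ over $b\le s\le b+1/\Delta$. By (A.14) and Lemma A.3, the results are $h$ and $H$, up to $o(1)$ in $L^1([-2K,2K])$. Now (A.15) proves the lemma. ∎

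#### Step 4. Ordinary orders are tight

Put $\tau=\Delta T$, $B_\pm=A_\pm\bar\pi_\pm(\mathbf X)/q$ and $B=B_++B_-$, so that $\mathbb EB=3A$. Let $\mathbb E_*$ condition on $(\mathbf V,\mathbf X)$, and let $1'$ indicate an ordinary replica. Set $\Xi=\langle\mathbf X,\mathbf V'-\bar{\mathbf P}(\mathbf X)\rangle$. Then

$$
\mathbb E_*\Xi=0,\qquad \Xi\ge u(\mathbf V')-\mathcal D,\qquad D-\bar Q(\mathbf X)=\mathbb E_*[Z_2\Xi].\tag{A.16}
$$

The inequality follows from (A.3). The last equality is the first-order condition for $T$.

*A pointwise bound.* Work on $\mathcal N$, where $|\langle\mathbf X,\bar{\mathbf P}(\mathbf X)\rangle|\le K^C$. If $V'\in I_\pm$, then $\Xi=\pm T\Lambda_\pm+O(K^C)$. Hence

$$
\mathbb E_*[\Xi1']=-\tau(B_+-B_-)+\mathsf n,\qquad \mathbb E_*[|\Xi|1']\le|\tau|B+2\,\mathbb E_*[\mathcal D1']+\mathsf n.\tag{A.17}
$$

If $V'\in I_\pm$, Step 2 gives $\pm Z_2=\pm(T'-T+Z_2')\ge\Delta/8$, unless $|Z_2'|>\Delta/10$ or $|\mathbf X'|>K^3$. These exceptions have probability $q\,\mathsf n$ and contribute negligibly. So corridor replicas contribute at least $\Delta|\tau|B/8-\mathsf n$ to $\operatorname{sgn}(T)\,\mathbb E_*[Z_2\Xi]$.

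For ordinary replicas, $|\Xi|\le K^C(1+|V'|)$, so the event $|Z_2|>\Delta^{2/3}$ contributes negligibly. We also have

$$
\mathcal D1'\le C|V-V'|\big(|Z_1-Z_1'|+|\tau-\tau'|\big),\qquad |D-\bar Q|\le\Delta B+C\Delta\,\mathbb E_*[1+|V|+|V'|].
$$

Divide the first-order condition by $\Delta$, use (A.17), and absorb the term $\Delta^{-1/3}|\tau|B$. The result is

$$
|\tau|B\le C(B+\mathcal E),\tag{A.18}
$$

where

$$
\mathcal E=\mathbb E_*\Big[(1+|V|+|V'|)\big(1+|Z_1-Z_1'|+\Delta^{-1/3}|\tau-\tau'|1'\big)\Big]+\mathsf n .
$$

Since $|\tau-\tau'|=\Delta|Z_2-Z_2'|$, we have $\mathcal E\le\Delta^C$ outside a negligible set. There, either $|\tau|\le C$ or $B\le\Delta^C$.

Let $\omega_+=\omega$, and let $\omega_-$ be its counterpart for the down type. On $\mathcal N$,

$$
\log\omega_\pm(T)=-w_\pm\pm\tau\big(1+O(\Delta^{-1}\log\Delta)\big),\tag{A.19}
$$

where $w_\pm=-\log\omega_\pm(0)=O(\Delta\sqrt{\log\Delta})$. Put $w=\max(w_+,w_-,\log\Delta)$. By (A.13), the set $\mathcal R=\mathcal N\cap\{|\tau|\le Cw\}$ omits only a negligible part of $\mathcal N$.

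Let $\mathcal R_1=\mathcal R\cap\{|X|\le3K/2\}$, so that $\mathbb P(\mathcal R_1)\to1$. On $\mathcal R_1$, an ordinary replica lies in $\mathcal R$ except on a negligible event. Averaging (A.18) gives

$$
\mathbb E[|\tau|B;\mathcal R_1]\le C(1+\Delta^{-1/3}w).\tag{A.20}
$$

*Bounding $w$.* For a set $E\subset\mathcal N$ of types and orders, let $\mu_\pm(E)=\mathbb P_\pm(\text{replica}\in E)$. By exchangeability, $\mu_\pm(E)=\mathbb E[B_\pm;E]/A_\pm$. We claim that, uniformly in $E$,

$$
\mu_\pm(E)\le\kappa\,\mathbb E[\omega_\pm(T);E\cap\mathcal R]+o(1),\qquad \kappa=\exp(Cw\Delta^{-1}\log^2\Delta).\tag{A.21}
$$

With $\mathbb P_+$-probability tending to one, $|Y|\le2K$ and $|S-b|\le3\log^2\Delta$. At such a flow, the posterior probability of $E$ is at most

$$
\min\Bigg\{1,\ \frac{\mathbb E[\omega(T)e^{(s-b)T}\varphi(y-X);E]}{\mathbb E[\omega(T)e^{(s-b)T}\varphi(y-X);\mathcal R]}\Bigg\}.
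$$

On $\mathcal R$, the exponential lies between $\kappa^{-1/2}$ and $\kappa^{1/2}$. On the negligible set $\mathcal N\setminus\mathcal R$, the integrand's weight is at most $K^C$. This gives a bound depending only on $y$. When integrating it, Lemma A.4 lets us replace $h(y)$ by $\mathbb E[\omega(T)\varphi(y-X);\mathcal R]$. This proves (A.21).

By (A.11) and Lemma A.3, $\mathbb E_+\pi_+\to0$. Together with (A.9) and (A.21), this gives $\mu_\pm(\mathcal R_1)\to1$. By (A.20), at least half of this mass has $|\tau|\le C(1+\Delta^{-1/3}w)$. Applying (A.21) and (A.19) to that half yields

$$
w_\pm\le C(1+\Delta^{-1/3}w).
$$

Hence $w=\log\Delta$ for small $q$, and $w_\pm\le C$. It follows that $\kappa\to1$ and that, on $\mathcal R$,

$$
\omega_\pm(T)=(1+o(1))\,\theta_\pm e^{\pm\tau},\qquad\theta_\pm:=e^{-w_\pm}\ge c .
$$

*Tightness.* Lemma A.4 gives $\mathbb E[\omega_\pm;\mathcal R_1]\le1+o(1)$. For each $L$, (A.20) and (A.21) give $\mathbb E[\omega_\pm;\mathcal R_1,|\tau|\le L]\ge1-C/L-o(1)$. Therefore

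$$
\theta_\pm\,\mathbb E[e^{\pm\tau};\mathcal R_1]\to1,\qquad \mathbb E[e^{|\tau|};\mathcal R_1,|\tau|>L]\le C/L+o(1).\tag{A.22}
$$

In particular, $\tau$ is tight and $\theta_\pm\le C$.

Now (A.16), (A.17), (A.20) and (A.22) give $\mathbb E[u(\mathbf V')1';\mathcal R,|X|\le K]\le C$. The event involved has probability tending to one, so $u(\mathbf V)$ is bounded in probability. Bracketing among ordinary types shows that $X$ is tight.

Pass to a subsequence on which the law of $(V,X,\tau)$ and the numbers $\theta_\pm$ converge. By (A.22), in the limit $A_\pm\theta_\pm=A_\pm/\mathbb Ee^{\pm\tau}=\alpha_\pm$.

#### Step 5. Convergence of prices

We show that $\bar\pi_+(x,z/\Delta)/q\to\theta_+e^z$, locally uniformly in $(x,z)$. By Bayes' rule,

$$
\frac{\bar\pi_+(x,z/\Delta)}q=\mathbb E_+\ell(\mathbf Y),\qquad \ell(y,s)=\frac{\varphi(y-x)\varphi(s-z/\Delta)}{f(y,s)} .
$$

Let $F_q(y)=\mathbb E[e^\tau\varphi(y-X);\mathcal R_1]$. By (A.22), it converges locally uniformly to a function $F$ with $\theta_+\int F=1$. By Lemma A.4, the $\mathbb P_+$-law of $Y$ converges to the density $\theta_+F$.

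If $|s-\Delta|\le2\Delta^{2/3}$, the contribution of $\mathcal R_1$ to $f(y,s)$ is $(1+o(1))\varphi(s)F_q(y)$. Since $\mu_+(\mathcal R_1)\to1$, the variable $\ell(\mathbf Y)$ converges in law under $\mathbb P_+$ to $e^z\varphi(Y-x)/F(Y)$. This limit has mean $\theta_+e^z$. It remains to prove uniform integrability.

Flows with $|\mathbf y|>2\Delta$ contribute at most $q^{-1}\mathbb P(|\mathbf Z|>2\Delta-C)\to0$. For $|\mathbf y|\le2\Delta$, tightness gives

$$
F_q(y)\ge c\varphi(y)e^{-C|y|},\qquad \ell\le Ce^{C|y|}\le K .
$$

We may therefore discard negligible events, and keep only regular up orders with $|Z_2|\le\Delta^{2/3}$. For these, $\ell\le C\varphi(y-x)/F_q(y)$.

To control their tails, apply (A.10), for each integer $|r|\le3\Delta$, to

$$
\psi_r=1\Big\{b+\frac{(y-r)^2-4}{\Delta}<s\le2\Delta\Big\}.
$$

Consider a regular order with $|X-r|\le1$, so that $\mathbb E_*(Y-r)^2\le2$.

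- If $T\le b+1$, then $\varphi(b-T)\ge c/\Delta$. A first-order expansion of $\Phi$ on $|Z_1|\le\log\Delta$ gives $\bar\psi_r\ge\Phi(T-b)+c\Delta^{-2}$.
- If $T>b+1$, then $\bar\psi_r\ge\frac12$, while $\bar\pi_+=o(1)$.

In both cases (A.11) gives $\bar\psi_r-\bar\pi_+\ge c\Delta^{-2}$.

For an order in $\mathcal N$, the inequality $\Phi(-v-d)\le\Phi(-v)e^{-vd}$, valid for $v,d\ge0$, gives

$$
\bar\psi_r\le C\,\Phi(T-b)\,\mathbb E_*e^{-(Y-r)^2/2}\le Cq\Delta^{-2}\omega(T)\,e^{-(X-r)^2/4}.
$$

With (A.9), the test inequality becomes

$$
\mathbb P_+(\text{regular},|X-r|\le1)\le C\,\mathbb E[e^\tau e^{-(X-r)^2/4};\mathcal R_1]+\mathsf n .
$$

Multiply by $e^{-(y-r)^2/4}$ and sum over $r$. For $|y|\le2\Delta$, the contribution of regular orders to $h(y)$ is then at most

$$
C\,\mathbb E[e^\tau e^{-(y-X)^2/8};\mathcal R_1]+\mathsf n\le CF_q(y)^{1/4}+\mathsf n,
$$

by Hölder's inequality. Its product with $\varphi(y-x)/F_q(y)$ is at most $Ce^{-y^2/8+C|y|}+\mathsf n$. This proves uniform integrability.

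The down type is symmetric. Since $T\to0$ in probability, Section A.1 also gives, locally uniformly,

$$
P(y,s)\to p(y),\qquad\bar P(x,z/\Delta)\to\bar p(x),\qquad \bar Q_0(x,z/\Delta)/\Delta\to G\bar\gamma(x).
$$

An ordinary type's profit from $(x,z/\Delta)$ therefore converges to (2), locally uniformly in the type and the order. Optimality passes to the weak limit. ∎

### A.4 Proof of Proposition 5.1

Take any sequence of reduced equilibria with $A\to\infty$. Constants no longer depend on $A$. Let $\xi=g(V)-\bar\gamma(X)$, which has mean zero and is bounded in $L^4$.

**The derivative position.** Put $\beta(z)=(\alpha_+e^z+\alpha_-e^{-z})/A$ and $e^{2z_0}=\alpha_+/\alpha_-$. Then

$$
R'(z)=-A\,\beta(z)\big(z+\tanh(z+z_0)\big).
$$

The first-order condition $G\xi+R'(\tau)=0$ gives $\beta(\tau)\le A^{-1/3}|\xi|$ on $\{|\tau|\ge2\}$. Since $\alpha_\pm\mathbb Ee^{\pm\tau}=A_\pm$, it follows that $\alpha_\pm\ge cA$. Also $\alpha_+\alpha_-\le2A^2$, because $\mathbb Ee^\tau\,\mathbb Ee^{-\tau}\ge1$. So $\alpha_\pm\le CA$.

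Thus $\beta\ge c$, and $R'$ has a unique zero $\tau^*\in(-1,1)$. Any maximizer $z$ of $Gzd+R(z)$ satisfies $|z-\tau^*|\le CA^{-1/3}|d|$. In particular, $\tau-\tau^*\to0$ in probability. With the bound on $\{|\tau|\ge2\}$, this gives $\alpha_\pm e^{\pm\tau^*}/A_\pm\to1$. Hence

$$
\tau^*\to-\tfrac13,\qquad R''(\tau^*)/A\to-\tfrac{17}3 .
$$

Define the convex function $\Psi(d)=\max_z\{Gzd+R(z)\}-R(\tau^*)$, and put

$$
a=-G\tau^*\sim\tfrac13A^{2/3},\qquad\Theta=\frac{G^2}{2|R''(\tau^*)|}\sim\tfrac3{34}A^{1/3}.
$$

For all $d$, with $\Psi'$ denoting any subgradient,

$$
\Psi(d)\ge-ad,\qquad|\Psi'(d)+a|\le C\Theta|d|,\qquad\Psi(d)=-ad+\Theta d^2+O(|d|^3).\tag{A.23}
$$

The last statement follows from Taylor's formula when $|d|\le A^{1/3}$. Otherwise, $\Psi(d)+ad$ and $\Theta d^2$ are both $O(|d|^3)$.

**The insider's value.** Net of the constant $R(\tau^*)$, type $v$ earns

$$
W(v)=\sup_x\Big\{x\big(v-\bar p(x)\big)+\Psi\big(g(v)-\bar\gamma(x)\big)\Big\}.
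$$

Jensen's inequality gives $\bar\gamma\ge g(\bar p)$. So the objective is at least $x(v-\bar p)-Ca|v-\bar p|$.

Since $W(V)<\infty$ almost surely, $\inf\bar p\le V\le\sup\bar p$ almost surely. By continuity, $\bar p$ takes every value strictly between the endpoints of the support of $V$. Choosing $x$ with $\bar p(x)=V$ shows that $W(V)\ge0$.

Lemma A.1 now applies to $X(V-\bar p(X))=W(V)-\Psi(\xi)$. With (A.23), it gives

$$
\mathbb EW(V)\le C+\Theta\,\mathbb E\xi^2\le C\Theta.\tag{A.24}
$$

**The interval is revealed.** On the strike interval containing $V$, the slope of $g$ is $1+J$. For any $v$ in that interval, copying $(X,\tau)$ gives

$$
\big(X+G\tau(1+J)\big)(v-V)\le W(v).
$$

By bracketing and (A.24), $(X+G\tau(1+J))/\Theta$ is bounded in probability. Also $|G\tau+a|\le C\Theta|\xi|$, and $\Theta/a\to0$. So $Y/a\to1+J$ in probability.

Let $J'$ be a conditionally independent copy of $J$ given $Y$. Then $\mathbb P(J\ne J')\to0$. For $\Upsilon=V$ or $\Upsilon=g(V)$, Cauchy–Schwarz gives

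$$
\mathbb E\big(\mathbb E[\Upsilon\mid Y,J]-\mathbb E[\Upsilon\mid Y]\big)^2\le2\|\Upsilon\|_4^2\,\mathbb P(J\ne J')^{1/2}\to0.\tag{A.25}
$$

**The price reveals nothing else.** Let $m_j=\mathbb E[V\mid J=j]$, and choose $x_j$ with $\bar p(x_j)=m_j$. Put $\xi_0=g(V)-g(m_J)$ and $d_j=\bar\gamma(x_j)-g(m_j)\ge0$. Since $g$ is affine on each interval, $\mathbb E[\xi_0\mid J]=0$.

Suppose all types in interval $j$ order $x_j$. Their average stock profit is zero, and their remaining payoff is $\mathbb E[\Psi(\xi_0-d_j)\mid J=j]$. This is convex in $d_j$. By (A.23), its slope at zero is at least $a-C\Theta>0$. Hence

$$
\mathbb EW(V)\ge\mathbb E\Psi(\xi_0)\ge\Theta\,\mathbb E\operatorname{Var}(g(V)\mid J)-C .
$$

On the other hand, $\xi=\mathbb E[g(V)-\gamma(Y)\mid V,X]$, so $\mathbb E\xi^2\le\mathbb E\operatorname{Var}(g(V)\mid Y)$. Combining this with (A.24) and (A.25),

$$
\mathbb E\operatorname{Var}(g(V)\mid J)\le\mathbb E\operatorname{Var}(g(V)\mid Y,J)+o(1).
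$$

That is, $\mathbb E[g(V)\mid Y,J]-\mathbb E[g(V)\mid J]\to0$ in $L^2$. On each interval, $g$ is affine with slope at least one, so the same holds with $V$ in place of $g(V)$. By (A.25), $p(Y)-\mathbb E[V\mid J]\to0$ in $L^2$. ∎
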